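# Limits of Accelerated Federated Learning with Decoupled Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated learning (FL) methods split the gradient flow of the global loss into one ordinary differential equation (ODE) per client and keep momentum and adaptivity out of these ODEs. This work shows that such decoupling costs a polynomial factor in communication, whatever the server does. For convex losses with gradient heterogeneity $\zeta$ and a minimizer within distance $D$, a proximal term in the client ODEs gives error $2\zeta D/R$ after $R$ rounds. First, we prove that without modified client ODEs the worst-case error is $\Omega(\zeta D/(R^{5/6}\log^4R))$ once the smoothness constant is large. This holds even if the server is randomized, starts each client at a point of its choice, and sees every local trajectory in full. Gradient flows are therefore a polynomially weaker oracle than proximal maps. Second, we show that decoupled local steps stop helping after finitely many rounds, even when the clients have identical Hessians. The optimal exponent for decoupled methods lies between $1/2$ and $5/6$ and remains open.

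## 1 Introduction

In FL, a server and a set of clients train one model while the data stay with the clients (McMahan et al., 2017). Communication is scarce, so each client takes many gradient steps between two rounds. When the client losses $L^i$ differ, these steps pull toward different minimizers. This effect is called client drift.

Methods that speed up training fall into two groups. (1) *Decoupled methods* leave local training unchanged. FedOpt applies momentum or Adam to the averaged updates (Reddi et al., 2021). Jin et al. (2022) view federated averaging (FedAvg) as a decomposition of the centralized gradient flow into the client ODEs

$$\frac{d}{d\tau}W^i=-\nabla L^i(W^i). \tag{1}$$

Their method, FedDA, accumulates a global momentum along these solutions without feeding it back into them. (2) *Coupled methods* change the right-hand side of Eq. (1), for example by a proximal term (Li et al., 2020) or a control variate (Karimireddy et al., 2020).

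Jin et al. ask for principles that say where momentum and adaptivity belong in a federated method. The basic form of this question is whether a good enough server lets the first group match the second. There is reason to think so. A proximal step is the implicit Euler discretization of Eq. (1). For a quadratic loss it equals an exponentially weighted average of the solution, which is the kind of average FedDA computes.

This work shows that the answer is no. We give the server complete control over everything except the client ODEs, and obtain the middle row of the following table.

| Client ODE | Server | Worst-case error after $R$ rounds |
|---|---|---|
| Eq. (1) | averaging | at most $\zeta D/\sqrt R$ |
| Eq. (1) | arbitrary | $\Omega\big(\zeta D/(R^{5/6}\log^4R)\big)$ |
| Eq. (1) with a proximal term | Nesterov momentum | at most $2\zeta D/R$ |

Thus accuracy $\varepsilon$ takes $\tilde\Omega((\zeta D/\varepsilon)^{6/5})$ decoupled rounds, against $O(\zeta D/\varepsilon)$ coupled ones.

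The proof must use a feature that flows have and proximal maps lack. We let client drift drive a rotation in some auxiliary coordinates. The rotation creates a non-symmetric interaction among the pieces of a convex loss, and this interaction keeps the flow away from directions that the server has not yet found. Related work and the lower-bound proofs are in Appendix A.

## 2 Preliminaries and Notations

The goal is to minimize $\mathcal L(W)=\sum_{i=1}^Mp_iL^i(W)$, where the weights $p_i>0$ sum to one. Let $\mathcal F(\zeta,D,L_g)$ be the class of problems, in any dimension, with the following properties.

1. Each $L^i$ is convex and has an $L_g$-Lipschitz gradient.
2. $\|\nabla L^i(W)-\nabla\mathcal L(W)\|\le\zeta$ for all $i$ and $W$.
3. $\mathcal L$ has a minimizer $W^*$ with $\|W^*\|\le D$.

The *error* of a point $W$ is $\mathcal L(W)-\mathcal L(W^*)$.

A *local run* is either a solution of Eq. (1) or a sequence of gradient steps on $L^i$ with step sizes in $(0,2/L_g]$. Its length is unrestricted. In each round, a *decoupled method* chooses a starting point for each client and observes all points, gradients and loss values along the resulting local runs. After $R$ rounds it outputs a point $\hat W$. Starting points, step sizes and the output may be any measurable functions of past observations and a random seed.

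With exact gradients and stable step sizes, this definition covers FedAvg, FedOpt with gradient-descent clients, and FedDA with SGDM, Adam or AdaGrad. It also covers every rule for client-specific initialization or nonlinear aggregation.

We use some standard facts about a finite convex function $F$ (Brézis, 1973). Its Moreau envelope is

$$F_\mu(W)=\min_Z\Big\{F(Z)+\frac{\|Z-W\|^2}{2\mu}\Big\},$$

and the minimizer $Z$ is the *proximal point* of $W$. The envelope is convex and has a $1/\mu$-Lipschitz gradient $(W-Z)/\mu\in\partial F(Z)$. This gradient is no longer than any subgradient of $F$ at $W$. The inclusion $\dot W\in-\partial F(W)$ has a unique solution, whose speed is bounded by the norm of any subgradient at the initial point. The gradient norm never increases along a local run; for discrete steps this follows from cocoercivity.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

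## 3 Decomposition of ODEs and the Rates of FL

We begin with the two upper bounds. Both use standard arguments, and the second is the proximal average technique (Yu, 2013).

**Proposition 1.** *On $\mathcal F(\zeta,D,L_g)$, for every $L_g$, FedAvg attains error at most $\zeta D/\sqrt R$. Proximal local steps with Nesterov's method on the server attain error at most $2\zeta D/R$.*

*Proof.* Let $W^i$ be any points with weighted mean $\bar W$, and let $\lambda>0$. Convexity gives

$$\sum_ip_iL^i(W^i)\ge\mathcal L(\bar W)+\sum_ip_i\langle\nabla L^i(\bar W)-\nabla\mathcal L(\bar W),W^i-\bar W\rangle .$$

By Young's inequality,

$$\mathcal L(\bar W)\le\sum_ip_i\Big(L^i(W^i)+\frac{\|W^i-\bar W\|^2}{2\lambda}\Big)+\frac{\lambda\zeta^2}{2}. \tag{2}$$

First let $W^i$ be the solution of Eq. (1) at time $\lambda$, started at $W$. The loss $L^i$ decreases along the solution, and $\frac{d}{d\tau}\frac12\|W^i-W^*\|^2\le L^i(W^*)-L^i(W^i)$. Integrating, averaging over clients and using Eq. (2) gives

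$$\mathcal L(\bar W)-\mathcal L(W^*)\le\frac{\|W-W^*\|^2-\|\bar W-W^*\|^2}{2\lambda}+\frac{\lambda\zeta^2}2 .$$

Start at $0$, sum over rounds, and output the mean of the $R$ aggregates. The choice $\lambda=D/(\zeta\sqrt R)$ gives the first bound.

Now add $-(W^i-W)/\lambda$ to the right-hand side of Eq. (1). The solutions converge to the proximal points of $W$. Their mean $\bar W$ yields the gradient of the $1/\lambda$-smooth convex function $\mathcal G=\sum_ip_iL^i_\lambda\le\mathcal L$. After $R-1$ steps from $0$, Nesterov's method reaches a point $W$ with $\mathcal G(W)\le\mathcal G(U)+2\|U\|^2/(\lambda R^2)$ for every $U$ (Tseng, 2008). One more round gives $\bar W$, and Eq. (2) gives $\mathcal L(\bar W)\le\mathcal G(W)+\lambda\zeta^2/2$. Take $U=W^*$ and $\lambda=2D/(\zeta R)$. ∎

As a warm-up for the main result, we bound decoupled methods on a very easy class.

**Theorem 2.** *For all $\zeta,D,L_g>0$ and $R\ge1$, there is a random two-client problem in $\mathcal F(\zeta,D,L_g)$, with $L^1-L^2$ linear, on which every decoupled method has error at least*

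$$c\,\min\{L_gD^2/R^2,\ \zeta D/R\}$$

*with probability at least $1/2$.*

The loss is a smoothed maximum of $N$ pieces $-g\langle v_i,y\rangle-i\gamma$, with hidden orthonormal directions $v_i$ and spacing $\gamma\approx1/N$. The pieces are visible only in a slab, which client drift crosses in unit time. During the crossing the top piece drops by about $g^2$. If $g^2\approx\gamma$, each run finds only one new direction. The proof is in Appendix A.6.

**Full batch gradients at the end of training.** FedDA finishes with one full batch step per round. Such rounds, combined with Nesterov momentum, give error $O(L_gD^2/R^2)$. By Theorem 2 this is optimal among decoupled methods once $R\ge L_gD/\zeta$. A coupled method solves the same instances to any accuracy in two rounds, because one exchange of gradients reveals the linear function $L^1-L^2$.

## 4 Lower Bound for Decoupled Optimization: Rotating Client Losses

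**Theorem 3.** *Let $R\ge2$, $\zeta,D>0$ and $L_g\ge C\zeta R^3/D$. There is a random two-client problem in $\mathcal F(\zeta,D,L_g)$, of dimension polynomial in $R$, on which every decoupled method satisfies*

$$\mathcal L(\hat W)-\mathcal L(W^*)\ \ge\ \frac{c\,\zeta D}{R^{5/6}\log^4R}$$

*with probability at least $1/2$.*

The theorem remains true if the server may launch polynomially many local runs in parallel in each round (Lemma 4).

To go beyond Theorem 2 we need $g^2\gg\gamma$. Later pieces must then stay inactive even after the top piece has dropped by many spacings. We arrange that activity on a piece penalizes the pieces after it.

**The interaction matrix.** Let $N=2^n$, with $n$ larger than an absolute constant. Regard $1,\dots,N$ as the leaves, in order, of a complete binary tree. Let $\ell_{ij}$ be the height of the lowest common ancestor of $i$ and $j$, with $\ell_{ii}=0$. Define

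$$B_{ji}=\ell_{ij}\,\mathbb 1[i>j],\qquad \Gamma_{ij}=n-\ell_{ij},\qquad A=n\mathbf 1\mathbf 1^\top-2B=\Gamma+B^\top-B .$$

The matrix $\Gamma$ is positive definite (Appendix A.3). Put

$$S=\Gamma^{-1/2}(B^\top-B)\Gamma^{-1/2},\qquad Q=(I+S)\Gamma^{1/2},$$

and let $q_j$ be the $j$th column of $Q$. Since $S$ is skew-symmetric,

$$Q^\top(I-S)^{-1}Q=A. \tag{3}$$

**The losses.** Set

$$\beta=\frac1{64},\quad h=\frac{n^2}{(128N)^{1/3}},\quad a=\frac{h^2}{n^8},\quad g=\frac h{n^5},\quad\gamma=\frac{h^3}{n^6}=\frac\beta{2N},\quad\rho=h^{-3},\quad\mu=\frac{h^6}{n^5}.$$

Write $W=(y,r,s)\in\mathbb R^d\times\mathbb R^N\times\mathbb R$. Let $v_1,\dots,v_N$ be a uniformly random orthonormal family in $\mathbb R^d$, and write $y_i=\langle v_i,y\rangle$.

Fix a smooth function $\theta$ with $|\theta'|,|\theta''|\le C/h$ and $\theta(s)=-h^{-1}\log(1-s)$ for $|s|\le3/4$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

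$$u=\frac{e^{\theta(s)S}\,r}{\sqrt{ah}},\qquad\varphi_j(r,s)=-a\,\chi(\|u\|/n^3)\,\langle q_j,u\rangle .$$

Let $\Phi$ be the maximum of the *floor* $\Phi_0$ and the *pieces* $\Phi_{ij}$, where

$$\Phi_0=-\beta+\frac{|s|+\|r\|}{16}+\frac{\|y\|}\rho,\qquad \Phi_{ij}=-gy_i-i\gamma+\varphi_j(r,s)\quad(1\le i\le j\le N).$$

Finally, set

$$F^1=\Phi+\frac{\|r\|^2}{2h}+\frac{(s-1)^2}2,\qquad F^2=\frac{\|r\|^2}{2h}+\frac{(s+1)^2}2 . \tag{4}$$

The two clients have equal weights. Up to a final rescaling, their losses are $F^1_\mu$ and $F^2_\mu$.

**Outline of the argument.** This paragraph ignores logarithms. Client 1 drifts in $s$, so the frame that defines $u$ rotates at rate $1/h$. If the active pieces put weights $\pi$ on their second indices, then approximately

$$h\dot u=-(I-S)u+Q\pi .$$

Whatever state the server chooses, $u$ equilibrates in time about $h$. By Eq. (3), index $j$ is then penalized by $a(A\pi)_j$, which is nondecreasing in $j$. Three conditions determine the exponent:

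- The penalty must cover the drop of the top piece, so $a\gtrsim g^2$.
- The spacing must cover the time before equilibrium, so $\gamma\gtrsim g^2h$.
- Convexity in $s$ requires $a\lesssim h^2$.

These give $R\approx N\approx h^{-3}$ and $D\approx\sqrt N/g\approx R^{5/6}$, at constant error and constant heterogeneity. The full proof is in Appendices A.2–A.5.

## 5 Conclusions

No choice of initial points, aggregation rule or server optimizer lets the unmodified decomposition (1) match proximal local steps. A method that attains error $O(\zeta D/R)$ uniformly in the smoothness constant has to change local training itself.

Theorem 3 and Proposition 1 do not match, and we have not determined the optimal exponent for decoupled methods. Our two losses share a steep quadratic, so the separation is in terms of heterogeneity and not of a common Lipschitz constant. Client-side momentum and step sizes above $2/L_g$ are outside the model.

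## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Charles, Z. and Konečný, J. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. Differential privacy under continual observation. STOC, 2010.

Garber, D. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.

Jin, J., Ren, J., Zhou, Y., Lyu, L., Liu, J., and Dou, D. Accelerated federated learning with decoupled adaptive optimization. ICML, 2022.

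Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

Khaled, A., Kale, S., Douillard, A., Jin, C., Fergus, R., and Zaheer, M. Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.

Kinderlehrer, D. and Stampacchia, G. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Li, T., Sahu, A. K., Zaheer, M., Sanjabi, M., Talwalkar, A., and Smith, V. Federated optimization in heterogeneous networks. MLSys, 2020.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

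Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

Patel, K. K., Islamov, R., Stich, S. U., Lucchi, A., Gorbunov, E., and Wang, L. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

Reddi, S., Charles, Z., Zaheer, M., Garrett, Z., Rush, K., Konečný, J., Kumar, S., and McMahan, H. B. Adaptive federated optimization. ICLR, 2021.

Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Technical report, 2008.

Wang, M. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

Woodworth, B., Patel, K. K., and Srebro, N. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

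Yu, Y. Better approximation and faster algorithm using the proximal average. NeurIPS, 2013.

## A Appendix

### A.1 Related Work

Sharp lower bounds for Local SGD fix the server's rule (Woodworth et al., 2020; Glasgow et al., 2022; Patel et al., 2026). Arjevani and Shamir (2015) and Woodworth and Srebro (2016) treat broad classes of algorithms and obtain error of order $1/R$ for nonsmooth convex losses. Their classes include proximal methods, so those bounds cannot separate the two oracles. We know of no earlier separation between proximal maps and gradient flows with freely chosen starting points.

Charles and Konečný (2021) show that local updates on quadratics optimize a surrogate loss. Wang (2026) finds the exact trade-off between the bias and the conditioning of that surrogate. Charles and Rush (2022) show that beyond quadratics the averaged update need not be a gradient field, and our construction exploits the same phenomenon. Khaled et al. (2025) prove acceleration by server momentum for identically distributed clients. Garber (2026) proves a loss of acceleration for a different weakening of the proximal oracle.

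The maximum of shifted linear functions with hidden directions is classical (Nemirovski, 1994), and Lemma 4 is the usual random-subspace argument (Woodworth and Srebro, 2016). The dyadic treatment of a triangular matrix is familiar from work on triangular truncation (Kwapień and Pełczyński, 1970) and from the binary tree mechanism (Dwork et al., 2010). The new step is to realize such a matrix inside the flow of one convex function, in a way that survives arbitrary restarts.

### A.2 Hidden Directions

The *$k$-truncation* of an instance deletes all pieces that involve some $v_i$ with $i>k$. Fix $\delta>0$. Call a point *$k$-blind* if $|y_i|\le\delta\|y^\perp\|$ for all $i>k$, where $y^\perp$ is the component of $y$ orthogonal to $v_1,\dots,v_k$.

**Lemma 4.** *Let $K\ge1$ and $RK<N$. Suppose the method makes $\nu\ge1$ runs per round and $d\ge N+2\nu N^2/\delta^2$. Suppose also that, for all $k\le N-K$, every local run from a $k$-blind point has the same points, gradients and values as in the $(k+K)$-truncation. Then the output satisfies $|\hat y_N|\le\delta\|\hat y\|$ with probability at least $1/2$.*

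*Proof.* Consider an ideal execution in which round $t$ is answered with the $tK$-truncation. Treat the output as a starting point of round $R+1$. The starting points of round $t$ depend only on the seed and on $v_1,\dots,v_k$, where $k=(t-1)K$.

Given these, each $v_i$ with $i>k$ is uniform on the unit sphere of a $(d-k)$-dimensional space. By Markov's inequality, $|y_i|>\delta\|y^\perp\|$ has probability at most $1/(\delta^2(d-N))$. There are at most $\nu N^2$ such events, so with probability at least $1/2$ none occurs. In that case the real and ideal executions agree, by induction on $t$. ∎

### A.3 Properties of the Rotating Losses

**The interaction matrix is well controlled.** For $x\in\mathbb R^N$ and a tree node $b$, let $x(b)$ be the sum of $x$ over the leaves below $b$. Exactly $n-\ell_{ij}$ non-root nodes, leaves included, lie above both $i$ and $j$. Hence

$$\|x\|_\Gamma^2:=x^\top\Gamma x=\sum_{b\ne\mathrm{root}}x(b)^2 .$$

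So $\Gamma$ is positive definite, and probability vectors have $\Gamma$-norm at most $\sqrt n$. Every suffix of $1,\dots,N$ is a disjoint union of at most $n$ non-root nodes. Therefore

$$\Big|\sum_{l\ge j}x_l\Big|\le\sqrt n\,\|x\|_\Gamma\le\sqrt n\,\|Qx\| . \tag{5}$$

If $b_0,b_1$ are the left and right children of an internal node $b$, then

$$x^\top(B^\top-B)x'=\sum_b\mathrm{height}(b)\,\big(x(b_1)x'(b_0)-x(b_0)x'(b_1)\big)\le n\|x\|_\Gamma\|x'\|_\Gamma .$$

Thus $\|S\|\le n$ and $\|q_j\|\le n^2$. Finally, $\ell_{i,j-1}\ge\ell_{ij}$ for $i>j$, and $\ell_{j,j-1}\ge1$. So for $\pi\ge0$ and $j\ge2$,

$$(A\pi)_j-(A\pi)_{j-1}\ge2\pi_j . \tag{6}$$

**The losses are convex and have bounded heterogeneity.** The function $u\mapsto\chi(\|u\|/n^3)\langle q_j,u\rangle$ vanishes for $\|u\|\ge2n^3$. Its value, gradient and Hessian are bounded by $2n^5$, $Cn^2$ and $C/n$, respectively.

Differentiate $u$ along a direction $(r',s')$ with $\|r'\|^2/h+s'^2=1$. Note that $n^4/h=a^{-1/2}$. Where $\|u\|\le2n^3$, the first derivative has norm at most $Ca^{-1/2}$. The second has norm at most $C(n/h)a^{-1/2}=Cn^{-3}a^{-1}$. By the chain rule, the first and second derivatives of $\varphi_j$ in this direction are bounded in absolute value by $Ch/n^2$ and $C/n$. In particular,

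$$|\varphi_j|\le h^2,\qquad|\partial_s\varphi_j|\le Ch/n^2,\qquad\|\nabla_r\varphi_j\|\le C\sqrt h/n^2 . \tag{7}$$

The quadratic in Eq. (4) has second derivative $1$ in the same direction. For large $n$, each piece plus this quadratic is therefore convex. Hence $F^1$ and all its truncations are convex.

The function $\Phi$ is $1$-Lipschitz, so $F^1-F^2=\Phi-2s$ is $3$-Lipschitz. Let $Z^1,Z^2$ be the proximal points of the same $W$ for $F^1,F^2$. Strong convexity of the two proximal problems gives $\|Z^1-Z^2\|^2/\mu\le3\|Z^1-Z^2\|$. Thus $\|\nabla F^1_\mu-\nabla F^2_\mu\|\le3$, and the heterogeneity is at most $3/2$.

### A.4 Slow Discovery along the Exact Flow

Put $\kappa=h^2/n^2$. The parameters satisfy $\gamma=ng\kappa=g^2hn^4$ and $g^2=a/n^2$.

**Lemma 5.** *Let $k\le N-n$. Let $\dot W\in-\partial F^1(W)$, and suppose that initially $|s|\le0.6$, $\|r\|\le0.6$, and $|y_i|\le\kappa$ for all $i>k$. Then, for $0\le\tau\le16$,*

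$$y_i\ge-2\kappa\quad(i>k),\qquad gy_{k+n}\le\gamma/4 .$$

*Proof.* At almost every time, $-\dot W$ is the gradient of the quadratic plus a convex combination of subgradients of the active terms of $\Phi$. Choose the weights $\lambda_0,\lambda_{ij}$ of this combination measurably. Put

$$\pi_j=\sum_{i\le j}\lambda_{ij},\qquad T_j=\int_0^{16}\sum_{i\ge j}\sum_{l\ge i}\lambda_{il}\,d\tau .$$

The floor moves $y$ by at most $16/\rho\le\kappa$ in total. So on $[0,16]$,

$$-2\kappa\le y_i\le2\kappa+gT_i\qquad(i>k). \tag{8}$$

It remains to bound $T_{k+n}$.

**Step 1: restriction to an interval where the floor is inactive.** By Eq. (7), $\dot s\ge1-s-1/16$. So $s$ increases at rate at least $1/8$ until it reaches $3/4$, and it stays at least $3/4$ afterwards.

We have $\|u\|=\|r\|/\sqrt{ah}$, and the floor can only shrink $\|r\|$. Eq. (7) therefore gives

$$h\frac d{d\tau}\|u\|\le-\|u\|+Cn^2 .$$

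Since $e^{-n}/\sqrt{ah}\le1$, we get $\|u\|\le Cn^2<n^3$ for $\tau\ge nh$. On $[nh,16]$ it follows that

$$\big|\Phi_0-c_0-|s|/16\big|\le h,\qquad\text{where } c_0=-\beta+\|y(0)\|/\rho\ge-\beta .$$

Let $b=-(k+1)\gamma$. By Eqs. (7) and (8), every piece with $i>k$ is at most $b+h$, and $\Phi_{k+1,k+1}\ge b-h$. Define

$$J=\{\tau\in[nh,16]:\ c_0+|s|/16<b-2h\}.$$

This set is an interval, possibly empty. On $J$ the floor is inactive and $|s|\le1/2$.

If a piece with $i>k$ is active at a time in $[nh,16]\setminus J$, then $c_0+|s|/16\in[b-2h,b+2h]$. This confines $s$ to two subintervals of $[-1/2,1/2]$ of length at most $64h$ each. Hence, outside $J$, pieces with $i>k$ are active for a total time of at most $Cnh$.

**Step 2: the moving equilibrium.** Put $m_j=\min_{i\le j}(gy_i+i\gamma)$. On $J$, $\pi$ is a probability vector supported on the smallest entries of $m+aQ^\top u$. Also $h\theta'(s)\dot s=\dot s/(1-s)=1+O(h/n^2)$ on $J$. Differentiating $u$ gives

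$$h\dot u=-(I-S)u+Q\pi+e,\qquad\|e\|\le Chn . \tag{9}$$

Let $\pi^*$ be the probability vector supported on the smallest entries of $m+aA\pi^*$. This condition is a variational inequality on the simplex whose matrix has positive definite symmetric part $a\Gamma$. It therefore has exactly one solution (Kinderlehrer and Stampacchia, 1980).

Put $u^*=(I-S)^{-1}Q\pi^*$. Then $Q^\top u^*=A\pi^*$ by Eq. (3). The map $\pi^*\mapsto u^*$ is an isometry from the $\Gamma$-norm to the Euclidean norm, because $(I-S)^{-1}(I+S)$ is orthogonal.

We now show that $u^*$ moves slowly. Let $\Delta$ denote the change between two times in $J$. The two variational inequalities, summation by parts and Eq. (5) give

$$a\|\Delta\pi^*\|_\Gamma^2\le|\langle\Delta\pi^*,\Delta m\rangle|\le\sqrt n\,\|\Delta\pi^*\|_\Gamma\sum_{j\ge2}|\Delta m_j-\Delta m_{j-1}| .$$

If only $y_i$ changes, then $\Delta m_j$ vanishes for $j<i$. For $j\ge i$ it has constant sign and nonincreasing magnitude at most $g|\Delta y_i|$. Changing one coordinate at a time, we see that the last sum is at most $2g\sum_i|\Delta y_i|=2g^2|\Delta\tau|$. Therefore $u^*$ is Lipschitz on $J$, with $\|\dot u^*\|\le2\sqrt n\,g^2/a\le1$.

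**Step 3: tracking.** Let $z=u-u^*$, so that $\|z\|\le Cn^2$ on $J$. By Eq. (9),

$$h\dot z=-(I-S)z+Q(\pi-\pi^*)+e-h\dot u^* . \tag{10}$$

The support conditions give

$$\langle\pi-\pi^*,m+aQ^\top u\rangle\le0\le\langle\pi-\pi^*,m+aQ^\top u^*\rangle ,$$

and hence $\langle z,Q(\pi-\pi^*)\rangle\le0$. Taking the inner product of Eq. (10) with $z$ yields $h\frac d{d\tau}\|z\|\le-\|z\|+Chn$. Thus $\int_J\|z\|\le Chn^2$.

Integrating Eq. (10) itself now gives $\|Q\int_J(\pi-\pi^*)\|\le Chn^3$. By Eq. (5), for every $j$,

$$\int_J\sum_{l>j}\pi_l\ \le\ \int_J\sum_{l>j}\pi^*_l+Chn^{7/2}. \tag{11}$$

**Step 4: decay along the chain.** Suppose $l\ge2$ and $\pi^*_l>0$. Then entry $l$ of $m+aA\pi^*$ is at most entry $l-1$, so Eq. (6) gives $2a\pi_l^*\le m_{l-1}-m_l$. The same bound holds if $\pi_l^*=0$, since $m$ is nonincreasing.

For $k<j<N$, Eq. (8) and $4g\kappa\le\gamma$ imply

$$2a\sum_{l>j}\pi^*_l\le m_j-m_N\le\max\{0,\ 4g\kappa+g^2T_j-\gamma\}\le g^2T_j .$$

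A piece whose first index exceeds $j$ also has second index exceeding $j$. Combining Step 1 with Eq. (11), we obtain

$$T_{j+1}\le Chn^{7/2}+\frac{8g^2}aT_j\le Chn^{7/2}+\frac{T_j}2 .$$

Since $T_{k+1}\le16$ and $2^{-n}\le h$, it follows that $T_{k+n}\le Chn^{7/2}$. Eq. (8) then gives $gy_{k+n}\le2\gamma/n+C\gamma/\sqrt n\le\gamma/4$. ∎

### A.5 Proof of Theorem 3

We verify the hypothesis of Lemma 4 with $K=n$ and $\delta=h^6$. Client 2 does not depend on the directions $v_i$, so only client 1 matters.

We use the following observation. Suppose the deleted pieces are strictly inactive at the proximal point of $W$, computed for either $F^1$ or its truncation. The two convex functions then agree near that point. So they have the same proximal point, and their envelopes have the same value and gradient at $W$.

**Far starting points reveal nothing.** Start at a $k$-blind point and follow the run of the $k$-truncation until its proximal point first satisfies $\Phi_0\le\beta$.

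The truncation is invariant under reflection of $y$ in the span of $v_1,\dots,v_k,y(0)$. The $y$-components of the run and of its proximal points therefore stay in that span. In particular they satisfy $|y_i|\le\delta\|y\|$ for $i>k$.

Whenever $\Phi_0>\beta$, combining this with $\Phi_0\ge-\beta+\|y\|/\rho$ gives

$$\Phi_0>\frac\beta2+\frac{\|y\|}{4\rho}>h^2+g\delta\|y\|\ge\Phi_{ij}\qquad(i>k).$$

This part of the run is thus the same for the $k$-truncation, the $(k+n)$-truncation and the full instance. If it never ends, we are done.

Otherwise, reset time to zero when it ends. The proximal point then has $|s|+\|r\|\le1/2$ and $\|y\|\le\rho/32$, and all subgradients there have norm at most $1/h$. The current point is within $\mu/h$ of it. So the current point has $|s|,\|r\|\le0.6$ and $|y_i|\le\delta\rho\le\kappa$ for $i>k$. All subgradients of $F^1$ at the current point also have norm at most $1/h$.

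**The rest of the run reveals at most $n$ directions.** Continue the run on the full loss $F^1_\mu$. If it is discrete, interpolate it linearly and measure time by the sum of the step sizes, each of which is at most $2\mu$. Let $Z(\tau)$ be the proximal point of the latest iterate, or of $W(\tau)$ for a continuous run. Then

$$\dot W\in-\partial F^1(Z),\qquad\|\dot W\|\le1/h,\qquad\|W-Z\|\le3\mu/h<\kappa .$$

Let $\tilde W$ be the flow of Lemma 5 from the same point. Its speed is also at most $1/h$. Monotonicity of $\partial F^1$ gives

$$\frac12\frac d{d\tau}\|W-\tilde W\|^2\le\frac2h\,\|W-Z\|\le\frac{6\mu}{h^2}.$$

Hence $\|Z-\tilde W\|\le Ch^2n^{-5/2}\le\kappa$ on $[0,16]$. By Lemma 5, the point $Z$ has $gy_{k+n}<\gamma/2$, and $gy_i>-\gamma/2$ for all $i>k$. So for $\tau\le16$ and $i>k+n$ we have $\Phi_{ij}(Z)<\Phi_{k+n,j}(Z)$.

It remains to treat $\tau\ge16$. The $s$-coordinate of $W$ increases at rate at least $1/8$ whenever it is at most $3/4$. From time $16$ on, $Z$ therefore has $s\ge0.7$, and $\Phi_0(Z)>\beta$.

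For $i>k$, the coordinate $y_i(W)$ never falls below $-\kappa$. Indeed, below that level $y_i(Z)<0$, so neither the floor nor any piece can decrease it. All pieces with $i>k$ are thus at most $2g\kappa+h^2<\beta$ at $Z$, and they are strictly inactive. This verifies the hypothesis of Lemma 4.

**The output has constant error.** Take the smallest sufficiently large $n$ with $2^n>Rn$. Then $n\le C\log R$ and $N\le CRn$. Choose $d$ as in Lemma 4, which makes it polynomial in $R$.

With probability at least $1/2$ we have $|\hat y_N|\le\delta\|\hat y\|$. In that case $\Phi(\hat W)\ge-\beta/2-h$. To see this, use $\Phi_{NN}$ if $\|\hat y\|\le\rho$, and use $\Phi_0$ otherwise.

The function $\Phi$ is $1$-Lipschitz, and $\|Z-W\|\le\mu+\|Z-W\|^2/(4\mu)$. So for every $W$,

$$F^1_\mu(W)+F^2_\mu(W)\ge\Phi(W)-\mu+\frac{(s-1)^2+(s+1)^2}{2(1+2\mu)}\ge\Phi(W)+1-3\mu . \tag{12}$$

Let $y^\circ=(\beta/g)\sum_iv_i$. Its norm is of order $n^3N^{5/6}$, so $\|y^\circ\|/\rho\to0$ as $n\to\infty$. At $(y^\circ,0,0)$ the sum of the two losses is at most $1-\beta+\|y^\circ\|/\rho$. For large $n$, the error of $\hat W$ for the average loss is therefore at least $\beta/8$.

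By Eq. (12) and $\Phi\ge\Phi_0$, a minimizer exists and satisfies

$$\frac{|s|+\|r\|}{16}+\frac{\|y\|}\rho\le\frac{\|y^\circ\|}\rho+3\mu .$$

Its norm is thus at most $D_0:=2\|y^\circ\|\le CR^{5/6}\log^4R$.

**Rescaling.** Put $\sigma=D_0/D$ and $L^i(W)=\frac{2\zeta}{3\sigma}F^i_\mu(\sigma W)$. These losses have heterogeneity at most $\zeta$, and their average has a minimizer of norm at most $D$. Their gradients are Lipschitz with constant

$$\frac{2\zeta\sigma}{3\mu}\le\frac{C\zeta N^{17/6}}{n^4D}\le\frac{C\zeta R^3}D\le L_g .$$

Steps of size at most $2/L_g$ therefore correspond to steps of size at most $2\mu$ before rescaling. The error is at least $\zeta\beta D/(12D_0)$, which proves Theorem 3. ∎

### A.6 Proof of Theorem 2

Let $W=(y,s)$ and reset the parameters:

$$N=R+1,\quad\gamma=\frac1{2N},\quad g=\frac{\sqrt\gamma}6,\quad\rho=\frac{10\sqrt N}g,\quad\delta=\frac g{4\rho},\quad\mu=\frac1{10}.$$

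Let $\Psi$ be the maximum of the floor $\Psi_0=-1+|s|/2+\|y\|/\rho$ and the pieces $-gy_i-i\gamma$ for $1\le i\le N$. This function is convex and $1$-Lipschitz. The two equally weighted losses are $\Psi_\mu-s$ and $\Psi_\mu+s$.

Along a run of either client, $s$ moves monotonically at speed at least $1/2$, and $y$ moves at speed at most $g$. Define $Z$ as in Appendix A.5, using the proximal map of $\Psi$. Then $\|W-Z\|\le1/2$, and the $y$-components of $W$ and $Z$ differ by at most $g$.

**Each round reveals one direction.** Start at a $k$-blind point. As in Appendix A.5, the run agrees with that of the $k$-truncation until the latter's proximal point has $\Psi_0\le1$. At that moment $|s|\le4.1$ and $|y_i|\le g$ for $i>k$.

From then on $y_i(W)\ge-g$ for $i>k$, by the same argument as before, and so $y_i(Z)\ge-2g$. During the next $20$ time units, $y_{k+1}(Z)\le22g$. Since $\gamma>24g^2$, all pieces with $i>k+1$ are strictly inactive during this time. Afterwards $\Psi_0(Z)>1$, and they remain inactive. Lemma 4 therefore applies with $K=1$.

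**The output has constant error.** With probability at least $1/2$ we have $|\hat y_N|\le\delta\|\hat y\|$. The last piece or the floor then gives $\Psi(\hat W)\ge-0.51$, so $\Psi_\mu(\hat W)\ge\Psi(\hat W)-\mu/2\ge-0.56$. At $(g^{-1}\sum_iv_i,0)$ we have $\Psi_\mu\le-0.9$. The error is thus at least $1/3$. Every minimizer has $\Psi_0\le-0.85$, and hence norm at most $\rho\le CR$.

Finally, replace each loss $f$ by $(\alpha/\sigma)f(\sigma W)$, where $\sigma=\rho/D$ and $\alpha=\min\{\zeta,L_g/(10\sigma)\}$. The resulting problem lies in $\mathcal F(\zeta,D,L_g)$, and its error is at least $\alpha/(3\sigma)\ge c\min\{\zeta D/R,\ L_gD^2/R^2\}$. ∎
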